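\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\Q{{\mathbf Q}}
\def\eps{\varepsilon}
\def\dif{\,\mathrm{d}}
\def\Half{{\mathbb C}_{1/2}}
\def\cC{{\mathcal C}}
\def\cF{{\mathcal F}}
\def\cN{{\mathcal N}}
\def\ee{{\mathfrak e}}
\def\Re{\operatorname{Re}}

\begin{document}

\title{Function approximation by shifts of the Riemann zeta function:
Entropic regularization and the exact exponent in Voronin's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Voronin's theorem says that a zero-free analytic function on a compact subset of the strip $1/2<\Re s<1$ is approximated to within $\eps$ by a positive proportion of the vertical shifts of the Riemann zeta function. We determine how fast this proportion decays with $\eps$. For every target that is not itself the continuation of an Euler product, we find the infimum of all $\kappa$ such that the proportion is eventually at least $\exp(-\eps^{-\kappa})$. The answer is a ratio of two harmonic measures, and it is finite exactly when the target is analytic in a neighborhood of the set. The proof treats the Euler product as a two-layer neural net whose weights are the phases of the primes. We minimize a free energy that combines the $L^2$ approximation error with the relative entropy of the phases, estimate the minimizer through its Boltzmann fixed-point equation, and implement it by a feedback control that visits the primes in increasing order. We also show that, when the exponent is finite, an approximating shift occurs below height $\exp(\eps^{-A})$ for an explicit $A$. Under the Riemann hypothesis, this is optimal up to the value of $A$.
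\end{abstract}

\section{Introduction}

It has been known since the work of \citet{voronin} that the vertical shifts of the Riemann zeta function can imitate any zero-free analytic function. In the form given to it by \citet{gonek} and \citet{bagchi}, the theorem concerns a compact set $K$ with connected complement in the strip $1/2<\Re s<1$, and a function $f$ that is continuous and zero-free on $K$ and holomorphic in its interior. It says that, for each $\eps>0$, the proportion
\begin{align}\label{eq:dT}
d_T(\eps):=\frac1T\operatorname{meas}\Big\{\tau\in[T,2T]:\ \max_{s\in K}|\zeta(s+i\tau)-f(s)|<\eps\Big\}
\end{align}
stays bounded away from zero as $T\to\infty$. The usual proofs rest on a qualitative denseness argument in a Hilbert space. They leave open how small this proportion is and how far one must go to find the first good shift. Together these questions make up the effectivity problem for universality; see \citet[Chapter~9]{steuding} and \citet{matsumoto}.

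The closest earlier result is due to \citet{garunkstis}, who built on \citet{good}. For the disc of radius $10^{-4}$ about $3/4$, and for targets whose logarithm is analytic and bounded by $1$ on the concentric disc of radius $0.05$, he obtained lower density $\exp(-\eps^{-13})$ and a shift below $\exp\exp(10\eps^{-13})$. \citet{glmss} gave an effective statement in which the disc shrinks with $\eps$. \citet{llr} proved a rate of convergence in $T$ for a smoothed form of \eqref{eq:dT}, which is a different matter from the size of the limit. In the other direction, upper bounds of the type $O(\eps)$ are known for certain univalent targets \citep[Chapter~9]{steuding}. As far as we know, the order of the density has not been determined before, even for a constant target on a disc.

In this paper we show that the density is governed by an exponent that can be read off from the geometry of $K$ and the analytic continuation of $f$. For instance, if $f\equiv1$ and $K$ is the disc of small radius $r$ about $3/4$, then the limiting density is
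\begin{align}\label{eq:disc}
\exp\big(-\eps^{-\kappa_K+o(1)}\big),\qquad \kappa_K=\frac{4\pi}{2\log\frac1{\pi r}-\pi+O(r)}.
\end{align}
The general statement is an analogue of the Bernstein--Walsh theorem on polynomial approximation \citep[Section~6.3]{ransford}. Our method comes from \citet{tzen}, who studied two-layer neural nets with nearly Gaussian weights. They price an approximation by the relative entropy of the weights, characterize the optimum by a Boltzmann fixed-point equation, and reach it by controlling a random process over a finite horizon. The logarithm of an Euler product is also a sum of units with independent random weights, one unit for each prime, and our argument has a static and a dynamic part modeled on theirs.

In the static part, the primes are replaced by a continuum and we minimize a free energy. The fixed-point equation expresses the optimal law of each phase through the Laplace transform of the residual. Such transforms already appear in the proofs of Voronin and Bagchi. Here the equation gives quantitative control of the transform, which we turn into bounds on the two edges of the strip and then, by the maximum principle, into a sharp bound on the entropy.

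The static solution fits only the mean of the random sum, whose fluctuations are far larger than $\eps$. In the dynamic part we remove them by feedback: each block of primes carries out its share of the static plan and also cancels the noise made by the preceding block. Choosing phases block by block so as to follow a given Laplace transform is an idea used by \citet{seip} and \citet{bochkov} to construct individual Euler products. What we need in addition is that the corrections cost very little entropy. A propagation-of-smallness argument then shows that no control achieves a better exponent. Finally, we transfer the result to shifts of height $\exp(\eps^{-A})$. This removes one exponential from Garunk\v{s}tis's bound and applies to every disc in the strip.

\section{Problem setup}

We write $s=\sigma+it$, $S:=\{1/2<\sigma<1\}$, and $\Half:=\{\sigma>1/2\}$. The following is in force throughout:

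\begin{assumption}\label{as:main}
The set $K\subset S$ is compact and connected, has more than one point, and has connected complement. The function $f$ is continuous and zero-free on $K$ and holomorphic in its interior.
\end{assumption}

Given a sequence $x=(x_p)$ of points of the unit circle indexed by the primes, extend it to a completely multiplicative function $x(n)$ and put
\begin{align*}
L(s,x):=\sum_{n\ge2}b_nx(n)n^{-s},\qquad \zeta(s,x):=e^{L(s,x)}=\prod_p(1-x_pp^{-s})^{-1},
\end{align*}
where $b_n=1/j$ if $n=p^j$ and $b_n=0$ otherwise. These are the zeta functions of \citet{helson}. They converge for $\sigma>1$, and $x^\tau_p:=p^{-i\tau}$ gives $\zeta(s+i\tau)$. Let $\P$ be the law under which the coordinates of $X=(X_p)$ are independent with the uniform distribution $\lambda$. Then $L(\cdot,X)$ almost surely converges locally uniformly on $\Half$. Define
\begin{align*}
d(\eps):=\P\Big\{\max_{s\in K}|\zeta(s,X)-f(s)|<\eps\Big\}.
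\end{align*}
\citet{bagchi} proved that, for $\tau$ uniform on $[T,2T]$, the law of $\zeta(\cdot+i\tau)$ converges weakly to that of $\zeta(\cdot,X)$ in the space of holomorphic functions on $S$. Hence
\begin{align*}
d(\eps)\le\liminf_{T\to\infty}d_T(\eps)\le\limsup_{T\to\infty}d_T(\eps)\le d(2\eps),
\end{align*}
and the lower and upper densities share the exponent
\begin{align*}
\ee(f):=\limsup_{\eps\to0}\frac{\log\log(1/d(\eps))}{\log(1/\eps)}.
\end{align*}

An informal computation suggests what this exponent should be. A change of measure with relative entropy $I$ gives the phases means $m_p$ with $|m_p|\le1$ and $\sum_p|m_p|^2\le2I$. Up to logarithms, the sum $\sum_pm_pp^{-s}$ is then at most $I^{1/2}$ near the critical line and at most $1$ on the line $\sigma=1$. If $I=\eps^{-\kappa}$ and the accuracy on $K$ is $\eps$, the three sizes, written as powers of $1/\eps$, are $\kappa/2$, $0$, and $-1$. This points to the harmonic function with these boundary values.

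Accordingly, let $\omega_0$ and $\omega_K$ be the harmonic measures in $S\setminus K$ of the critical line and of $K$. The domain is regular for the Dirichlet problem by Assumption~\ref{as:main}, so both extend continuously to $\overline S$, with $\omega_0=0$ and $\omega_K=1$ on $K$. For $\kappa>0$, set
\begin{align*}
\Psi_\kappa:=\frac\kappa2\,\omega_0-\omega_K,\qquad H:=\frac{2\omega_K}{\omega_0},\qquad
\Omega_\kappa:=\{s\in S:\Psi_\kappa(s)<0\}=\{s\in S:H(s)>\kappa\},
\end{align*}
where $H=\infty$ on $K$. By Lemma~\ref{lm:geometry} in the Appendix, $H$ extends continuously to the line $\sigma=1$, and the $\Omega_\kappa$ are simply connected domains that shrink to $K$ as $\kappa\to\infty$. Define
\begin{align*}
\kappa_K&:=\max_{t}H(1+it)\in(0,\infty),\\
\kappa_f&:=\inf\{\kappa>0: f\text{ extends to a zero-free holomorphic function on }\Omega_\kappa\}\in[0,\infty],
\end{align*}
and $\kappa^\star:=\max\{\kappa_K,\kappa_f\}$. We call $f$ \textit{Eulerian} if it extends holomorphically to a domain containing $K$, and the extension agrees with some $\zeta(\cdot,x)$ on a nonempty open subset of $\{\sigma>1\}$. Constants and polynomials, for example, are not Eulerian.

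\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, the following hold:
\begin{enumerate}
\item $\kappa_f\le\ee(f)\le\kappa^\star$. In particular, $\ee(f)<\infty$ if and only if $f$ extends holomorphically to a neighborhood of $K$.
\item If $f$ is not Eulerian, then $\ee(f)=\kappa^\star$.
\item If $f$ is not Eulerian and extends to a zero-free holomorphic function on $\Half$, then $d(\eps)=\exp(-\eps^{-\kappa_K+o(1)})$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

Thus the exponent of a polynomial is the largest value that $H$ takes on the line $\sigma=1$ or at a zero of the polynomial in $S$. For an Eulerian target with $\kappa_f<\kappa_K$, we do not determine the exponent.

To see what the constants look like, let $K=\{|s-3/4|\le r\}$. The Green function of $S$ with pole at $3/4$ is $G(s)=-\log|\tan\pi(s-3/4)|$, and the maximum principle gives
\begin{align}\label{eq:green}
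\frac{G}{\max_{\partial K}G}\le\omega_K\le\frac{G}{\min_{\partial K}G},\qquad
\Big|\omega_0-2(1-\sigma)+\frac{\omega_K}2\Big|\le2r\,\omega_K
\end{align}
on $S\setminus K$. Since $G=\log\frac1{\pi r}+O(r^2)$ on $\partial K$ and $|\partial_\sigma G(1+it)|=2\pi/\cosh2\pi t$, we obtain the value of $\kappa_K$ in \eqref{eq:disc}.

\subsection{Notation}

The letters $p$ and $q$ denote primes, and $D(\cdot\|\cdot)$ is relative entropy. For a compact set $E$, $\|h\|_E$ is the maximum of $|h|$ on $E$, and for any set $E$ we put $\sigma_E:=\inf_{s\in E}\Re s$. Given an open set $U\supset K$ with compact closure in $S$, we write $\langle h,\rho\rangle:=\int_Uh\bar\rho\dif A$, where $\dif A$ is area measure, and $\|\cdot\|$ for the associated norm. Holomorphic functions satisfy $\|h\|_K\le C\|h\|$. The large parameter $\ell$ stands for $\log(1/\eps)$. Positive constants $c,C$ may depend on the sets and exponents that have been fixed and, outside Section~\ref{sec:static}, on $f$. They never depend on $\ell$ or $T$.

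\section{Free energy minimization over the phases}

To bound $d(\eps)$ from below, it is enough to find a law $\Q$ for the phases that is close to $\P$ in relative entropy and makes the approximation likely. Indeed, data processing gives $D(\Q\|\P)\ge\Q(E)\log(1/\P(E))-\log2$ for any event $E$, so
\begin{align}\label{eq:change}
\Q(E)\ge\tfrac12\quad\Longrightarrow\quad\P(E)\ge\tfrac14e^{-2D(\Q\|\P)}.
\end{align}

We first fix the geometry. Let $\kappa_K<\kappa'<\kappa$. By Lemma~\ref{lm:geometry}, $\Omega_{\kappa'}$ has compact closure in $S$, and $\{s\in S:\Psi_\kappa(s)\le0\}$ is a compact subset of $\Omega_{\kappa'}$. Choose a cycle $\Gamma$ in $\Omega_{\kappa'}$ that avoids this subset and winds once around each of its points. Choose $b<1$ with $\overline{\Omega_{\kappa'}}\subset\{\sigma<b\}$. On the line $\sigma=b$ we have $\Psi_\kappa\ge\frac12(\kappa-\kappa')\omega_0$, and $\omega_0$ is bounded away from zero there by \eqref{eq:decay}. Hence there is $\eta\in(0,1)$ with
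\begin{align}\label{eq:eta}
\Psi_\kappa\ge3\eta\qquad\text{on }\Gamma\cup\{\sigma=b\}.
\end{align}
We take $U:=\{\Psi_\kappa<-1+\eta/2\}$ and $U':=\{\Psi_\kappa\le-1+\eta\}$.

\subsection{The static formulation: a Boltzmann fixed point}\label{sec:static}

In the variable $u=\log p$, the primes have density $e^u$ up to a factor that will not matter. We therefore consider measurable families $\mu=(\mu_u)_{u\ge0}$ of laws on the circle, with means $m(u):=\int x\,\mu_u(\mathrm dx)$, and define
\begin{align*}
h_\mu(s):=\int_0^\infty m(u)e^{u(1-s)}\dif u,\qquad
\cF_\beta(\mu):=\frac12\|g-h_\mu\|^2+\frac1\beta\int_0^\infty D(\mu_u\|\lambda)e^u\dif u
\end{align*}
for a target $g$ and an inverse temperature $\beta$. If the entropy term is finite, then $m\in L^2(e^u\dif u)$ by Pinsker's inequality, and $h_\mu$ is holomorphic on $\Half$. Otherwise we put $\cF_\beta(\mu)=\infty$. The functions $Z$ and $\alpha$ below are defined in Appendix~\ref{app:circle}.

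\begin{theorem}\label{thm:static}
Let $\ell$ be sufficiently large, let $\beta=e^{(\kappa+2)\ell}$, and let $g$ be any holomorphic function on $\Omega_{\kappa'}$ with $\|g\|_\Gamma\le e^{\eta\ell}$. Then $\cF_\beta$ has a unique minimizer $\mu^\star$, with the following properties:
\begin{enumerate}
\item It solves the Boltzmann fixed-point equation
\begin{align}\label{eq:boltzmann}
\mu^\star_u(\mathrm dx)=\frac{e^{\Re(xF(u))}}{Z(F(u))}\lambda(\mathrm dx),\qquad
F(u)=\beta\int_Ue^{-us}\,\overline{(g-h_{\mu^\star})(s)}\dif A(s).
\end{align}
\item Its error and its means $m^\star(u)$ satisfy
\begin{align}\label{eq:static}
\|g-h_{\mu^\star}\|\le e^{-\ell},\qquad\int_0^\infty|m^\star(u)|^2e^u\dif u\le e^{\kappa\ell}.
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
For $\rho\in L^2(U)$, let $F_\rho(u):=\int_Ue^{-us}\overline{\rho(s)}\dif A(s)$. Then
\begin{align}\label{eq:Fdecay}
|F_\rho(u)|\le C\|\rho\|e^{-\sigma_Uu},
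\end{align}
and $\sigma_U>1/2$, so $\rho\mapsto F_\rho$ is bounded from $L^2(U)$ to $L^2(e^u\dif u)$. The functional
\begin{align*}
\rho\mapsto\Re\langle g,\rho\rangle-\frac{\|\rho\|^2}{2\beta}-\int_0^\infty\log Z(F_\rho(u))\,e^u\dif u
\end{align*}
is therefore differentiable and strongly concave. It has a unique maximizer $\rho$, which depends continuously on $g$. Put $F=F_\rho$ and define $\mu^\star$ by the first formula in \eqref{eq:boltzmann}. The first-order condition reads $\rho=\beta(g-h_{\mu^\star})$, which is the second formula. For any $\mu$ of finite entropy, expanding the square and using \eqref{eq:boltzmann} gives
\begin{align*}
\cF_\beta(\mu)-\cF_\beta(\mu^\star)=\frac12\|h_\mu-h_{\mu^\star}\|^2+\frac1\beta\int_0^\infty D(\mu_u\|\mu_u^\star)e^u\dif u.
\end{align*}
Thus $\mu^\star$ is the unique minimizer, up to a null set of $u$.

Pairing the first-order condition with $\rho$, and using $m^\star F=|F|\alpha(|F|)$, we get
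\begin{align}\label{eq:energy}
I:=\langle g,\rho\rangle=\frac{\|\rho\|^2}\beta+\int_0^\infty|F|\,\alpha(|F|)\,e^u\dif u.
\end{align}
Hence $\|g-h_{\mu^\star}\|\le\sqrt{I/\beta}$ and $\int|m^\star|^2e^u\dif u\le I$. It remains to show that $I\le e^{\kappa\ell}$. Suppose that $I>e^{\kappa\ell}$. Then
\begin{align}\label{eq:contra}
\sqrt I\le Ie^{-\kappa\ell/2},\qquad\|\rho\|\le\sqrt{\beta I}\le Ie^\ell.
\end{align}

Consider the Cauchy transform $\cC(z):=\int_U\overline{\rho(s)}(s-z)^{-1}\dif A(s)$. It is holomorphic off $\overline U$, vanishes at infinity, and equals $\int_0^\infty e^{uz}F(u)\dif u$ when $\Re z<\sigma_U$. We separate the strongly tilted phases from the others by setting
\begin{align*}
\cC_1(z):=\int_{\{|F|>1\}}e^{uz}F(u)\dif u,\qquad\cC_2:=\cC-\cC_1.
\end{align*}
The set $\{|F|>1\}$ is bounded by \eqref{eq:Fdecay}, so $\cC_1$ is entire. By \eqref{eq:energy} and \eqref{eq:alpha},
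\begin{align}\label{eq:split}
|\cC_1(z)|\le CI\quad\text{for }\Re z\le1,\qquad\int_{\{|F|\le1\}}|F|^2e^u\dif u\le CI.
\end{align}
Let $M:=I^{-1}\sup_{\Re z=1}|\cC(z)|$, which is finite. We estimate $\cC_2$ on the three parts of the boundary of $S\setminus U'$.
\begin{itemize}
\item On $\Re z=1/2$ we have $\cC_2(z)=\int_{\{|F|\le1\}}e^{uz}F(u)\dif u$. Split the integral at $u_0=(\kappa+2)\ell/(2\sigma_U-1)$. Use Cauchy--Schwarz and \eqref{eq:split} below $u_0$, and \eqref{eq:Fdecay} above it. With \eqref{eq:contra}, this gives
\begin{align*}
|\cC_2(z)|\le C\sqrt{\ell I}+C\|\rho\|e^{-(\kappa/2+1)\ell}\le C\sqrt\ell\,Ie^{-\kappa\ell/2}.
\end{align*}
\item On $\partial U'$, which is at positive distance from $U$, we have $|\cC_2|\le C\|\rho\|+CI\le CIe^\ell$.
\item On $\Re z=1$ we have $|\cC_2|\le(M+C)I$.
\end{itemize}
On these three sets $\Psi_\kappa$ equals $\kappa/2$, $-1+\eta$, and $0$. The function $\log|\cC_2|+\ell\Psi_\kappa$ is subharmonic and bounded above on $S\setminus U'$, so the Phragm\'en--Lindel\"of principle yields
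\begin{align}\label{eq:PL}
|\cC_2|\le CI\,(e^{\eta\ell}+M)\,e^{-\ell\Psi_\kappa}\qquad\text{on }S\setminus U'.
\end{align}

Next we bound $M$. This is the step that needs $\kappa>\kappa_K$. The maximum principle for $\cC$ on the half-plane $\Re z\ge b$, together with \eqref{eq:eta}, \eqref{eq:split}, and \eqref{eq:PL}, gives
\begin{align*}
M\le I^{-1}\sup_{\Re z=b}|\cC(z)|\le C+C(e^{\eta\ell}+M)e^{-3\eta\ell}.
\end{align*}
Thus $M\le C$ for large $\ell$, and so $\|\cC_2\|_\Gamma\le CIe^{-2\eta\ell}$. Finally, by Cauchy's formula and the fact that $\cC_1$ is entire,
\begin{align*}
I=\langle g,\rho\rangle=-\frac1{2\pi i}\oint_\Gamma g\,\cC\dif z=-\frac1{2\pi i}\oint_\Gamma g\,\cC_2\dif z\le CIe^{-\eta\ell}.
\end{align*}
This is impossible once $\ell$ exceeds a threshold that does not depend on $g$.
\end{proof}

\subsection{The dynamic formulation: feedback control along the primes}

We now return to the actual primes, with $\log p$ in the role of time. The control applied to a prime is the conditional mean of its phase, and the chain rule turns the relative entropy of the controlled process into a quadratic running cost. Theorem~\ref{thm:static} tolerates targets as large as $e^{\eta\ell}$. This lets us leave the smallest primes uncontrolled and absorb them into the target.

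\begin{theorem}\label{thm:dynamic}
Suppose that $\kappa^\star<\kappa'<\kappa$, and let $g$ be a holomorphic logarithm of $f$ on $\Omega_{\kappa'}$. For all large $\ell$, there is a law $\Q$ for the phases such that
\begin{align*}
D(\Q\|\P)\le e^{(\kappa+o(1))\ell}\qquad\text{and}\qquad\Q\big\{\|L(\cdot,X)-g\|\le e^{-\ell}\big\}\ge\tfrac12.
\end{align*}
\end{theorem}

\begin{proof}
Let $\cN_k:=\{n\in\mathbb N:e^k\le n<e^{k+1}\}$. We control the primes in $\cN_k$ for $k_0\le k<k_1$, where
\begin{align*}
k_0:=\lceil\eta\ell/3\rceil,\qquad k_1:=\lceil(\kappa+4)\ell/(2\sigma_U-1)\rceil.
\end{align*}
All other phases are drawn independently from $\lambda$.

First draw the phases of the primes below $e^{k_0}$, and put $g_0(s):=g(s)-\sum_{n<e^{k_0}}b_nX(n)n^{-s}$. On $\Gamma$ we have $|e^{k_0s}g_0(s)|\le Ce^{2k_0}\le e^{\eta\ell}$. Apply Theorem~\ref{thm:static} to the target $e^{k_0s}g_0(s)$, and set $w(u):=e^{-k_0}m^\star(u-k_0)$ for $u\ge k_0$. Then $w$ is a measurable function of the phases drawn so far, and
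\begin{align}\label{eq:plan}
|w|\le e^{-k_0},\qquad\int_{k_0}^\infty|w|^2e^u\dif u\le e^{\kappa\ell},\qquad
\Big\|g_0-\int_{k_0}^{k_1}w(u)e^{u(1-s)}\dif u\Big\|\le e^{-\ell-k_0/2}+Ce^{-2\ell}.
\end{align}
The last term accounts for the range $u>k_1$, by Cauchy--Schwarz.

Lemma~\ref{lm:interpolation} provides, for each controlled prime $q\in\cN_k$, a deterministic weight $\phi_q$ on $[k-1,k+1]$ such that
\begin{align}\label{eq:weights}
|\phi_q(u)|\le e^{-k+o(\ell)},\qquad
\Big|e^{-us}-\sum_{q\in\cN_k}\phi_q(u)q^{-s}\Big|\le e^{-k_1-2\ell}\quad(s\in U).
\end{align}
We define controls $m_n$ and innovations $\xi_n:=b_nX(n)-m_n$ recursively, with $m_n=0$ unless $n$ is a controlled prime. Suppose that the phases of all primes below $e^k$ have been drawn. For $q\in\cN_k$, let
\begin{align*}
m_q^{\rm plan}:=\int_k^{k+1}w(u)e^u\phi_q(u)\dif u,\qquad
m_q^{\rm fb}:=-\sum_{n\in\cN_{k-1}}\xi_n\phi_q(\log n),
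\end{align*}
except that $m_q^{\rm fb}:=0$ when $k=k_0$. Put $m_q:=m_q^{\rm plan}+m_q^{\rm fb}$ if this number has modulus at most $1/2$. Otherwise put $m_q:=0$ and say that the control fails. Given the past, draw the phases $X_q$, $q\in\cN_k$, independently from the Boltzmann laws with means $m_q$ (Appendix~\ref{app:circle}). This defines $\Q$.

We first estimate the cost. By \eqref{eq:plan}, \eqref{eq:weights}, and Cauchy--Schwarz,
\begin{align*}
|m_q^{\rm plan}|\le e^{-k_0+o(\ell)}\le\tfrac14,\qquad
\sum_{q\in\cN_k}|m_q^{\rm plan}|^2\le e^{o(\ell)}\int_k^{k+1}|w|^2e^u\dif u.
\end{align*}
The block $\cN_{k-1}$ contains $O(e^{k/2})$ higher powers of primes, and they contribute at most $e^{-k/2+o(\ell)}$ to $m_q^{\rm fb}$. The innovations of the primes in $\cN_{k-1}$ are, given the earlier blocks, independent, centered, and bounded by $2$. Computing the variance and applying Hoeffding's inequality, we get
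\begin{align}\label{eq:fb}
\E_\Q|m_q^{\rm fb}|^2\le e^{-k+o(\ell)},\qquad
\Q\{|m_q^{\rm fb}|>\tfrac14\}\le4\exp\big(-e^{k-o(\ell)}\big).
\end{align}
The chain rule and \eqref{eq:cost} now give
\begin{align*}
D(\Q\|\P)\le C\sum_q\E_\Q|m_q|^2\le e^{o(\ell)}(e^{\kappa\ell}+k_1)=e^{(\kappa+o(1))\ell}.
\end{align*}

It remains to estimate the error. Since $k_0\ge\eta\ell/3$, a union bound in \eqref{eq:fb} shows that, with probability $1-o(1)$, the control never fails. On this event, \eqref{eq:weights} gives
\begin{align*}
\sum_{q\in\cN_k}m_qq^{-s}=\int_k^{k+1}w(u)e^{u(1-s)}\dif u-\mathbf 1_{\{k>k_0\}}\sum_{n\in\cN_{k-1}}\xi_nn^{-s}+O(e^{k-k_1-2\ell})
\end{align*}
on $U$. Write $b_nX(n)=m_n+\xi_n$ and sum over the blocks. The innovations telescope, leaving
\begin{align*}
L(s,X)-g(s)=\int_{k_0}^{k_1}w(u)e^{u(1-s)}\dif u-g_0(s)+\sum_{n\ge e^{k_1-1}}\xi_nn^{-s}+O(e^{-2\ell}).
\end{align*}
In the last sum, the higher prime powers contribute $O(e^{-k_1(\sigma_U-1/2)})=O(e^{-2\ell})$. The prime terms are orthogonal under $\Q$, so the expected squared norm of their sum is $O(e^{-k_1(2\sigma_U-1)})=O(e^{-4\ell})$. Markov's inequality and \eqref{eq:plan} show that $\|L(\cdot,X)-g\|\le e^{-\ell}$ with probability $1-o(1)$.
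\end{proof}

Combining Theorem~\ref{thm:dynamic} with \eqref{eq:change}, and adjusting $\kappa$, we see that for each $\kappa>\kappa^\star$ there is a neighborhood $U$ of $K$ such that
\begin{align}\label{eq:smallball}
\P\{\|L(\cdot,X)-g\|\le\eps\}\ge\exp(-\eps^{-\kappa})\qquad\text{for all small }\eps.
\end{align}
On this event $\|\zeta(\cdot,X)-f\|_K\le C\eps$. Therefore $\ee(f)\le\kappa^\star$.

\subsection{Optimality of the exponent}

An event that is not too unlikely contains a sample of moderate growth. More precisely, by Lemma~\ref{lm:growth}, any event of probability at least $\exp(-e^{\kappa\ell})$ contains a point $x$ for which $L_\ell:=L(\cdot,x)$ is holomorphic on $\Half$ and satisfies
\begin{align}\label{eq:growth}
\log|L_\ell(s)|\le\kappa\ell(1-\sigma)_++o(\ell)\qquad\text{locally uniformly on }\Half.
\end{align}
The next lemma shows how far smallness on $K$ spreads under this restriction. The constants $c_\ell$ in it allow for different branches of the logarithm.

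\begin{lemma}\label{lm:propagation}
Let $\ell\to\infty$ along a sequence. Let $\Delta_\ell$ be functions that are holomorphic near any given compact subset of $\Half$ for large $\ell$, obey the bound \eqref{eq:growth}, and satisfy $\|\Delta_\ell-c_\ell\|_K\le Ce^{-\ell}$ for some constants $c_\ell$. Then $\Delta_\ell-c_\ell$ tends to zero exponentially fast in $\ell$, uniformly on compact subsets of $V=\Omega_\kappa$. If $H(1+it_0)>\kappa$, then $V$ can be enlarged by a disc centered at $1+it_0$, and it remains connected.
\end{lemma}

\begin{proof}
Cauchy's estimate on discs of radius $1/\ell$ shows that $\Delta_\ell'$ also obeys \eqref{eq:growth}. Let $v$ be the upper semicontinuous regularization of $\limsup_\ell\ell^{-1}\log|\Delta_\ell'|$. It is subharmonic or identically $-\infty$ on $\Half$, and by Hartogs' lemma $\Delta'_\ell$ tends to zero exponentially fast on compact subsets of the open set $\{v<0\}$ \citep[Section~3.4]{ransford}. Moreover, $v\le\kappa(1-\sigma)_+$.

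Take an open rectangle $\Pi\supset K$ with closure in $\Half$, and let $\omega$ be the harmonic measure of $K$ in $\Pi\setminus K$, extended continuously by $1$ on $K$. For large $\ell$ we have $|\Delta_\ell-c_\ell|\le e^{\kappa\ell}$ on $\Pi$. The two-constants theorem gives
\begin{align*}
\ell^{-1}\log|\Delta_\ell-c_\ell|\le-\omega+\kappa(1-\omega)+o(1)\qquad\text{on }\Pi.
\end{align*}
By Cauchy's estimate again, $v\le-\omega+\kappa(1-\omega)$ on $\Pi$, so $v\le-1$ on $K$. The Phragm\'en--Lindel\"of principle on $S\setminus K$ now gives $v\le\Psi_\kappa$ on $S$. In particular, $v<0$ on $\Omega_\kappa$.

If $H(1+it_0)>\kappa$, then the left half of a small disc about $1+it_0$ lies in $\Omega_\kappa$. Thus $v<0$ on that half and $v\le0$ on the other. The sub-mean value inequality gives $v(1+it_0)<0$, so $v<0$ on a smaller disc. In either case $V$ is a connected open subset of $\{v<0\}$, and we conclude by integrating $\Delta_\ell'$ from a point of $K$.
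\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have already shown that $\ee(f)\le\kappa^\star$. Let $\kappa>\ee(f)$. For every large integer $\ell$ we have $d(e^{-\ell})\ge\exp(-e^{\kappa\ell})$, so there is $x^{(\ell)}$ such that $L_\ell=L(\cdot,x^{(\ell)})$ satisfies \eqref{eq:growth} and
\begin{align}\label{eq:close}
\|e^{L_\ell}-f\|_K\le e^{-\ell}.
\end{align}
Since $f$ is zero-free and $K$ is connected, $\Delta_\ell:=L_{\ell+1}-L_\ell$ is within $Ce^{-\ell}$ on $K$ of a constant $c_\ell\in2\pi i\mathbb Z$. By Lemma~\ref{lm:propagation}, the series $\sum_\ell(\Delta_\ell-c_\ell)$ converges locally uniformly on $V$. Hence $e^{L_\ell}$ converges on $V$ to a zero-free holomorphic extension of $f$, and $\kappa_f\le\kappa$. Since the domains $\Omega_\kappa$ shrink to $K$, this proves item~1.

Suppose in addition that $\kappa<\kappa_K$. Then we may take $V$ to meet $\{\sigma>1\}$. Along a subsequence, $x^{(\ell)}$ converges coordinatewise to some $x$, and then $e^{L_\ell}\to\zeta(\cdot,x)$ on $\{\sigma>1\}$. Thus $f$ is Eulerian. This proves item~2.

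For item~3, write $f=e^g$ with $g$ holomorphic on $\Half$, so that $\kappa^\star=\kappa_K$. Suppose that, for some $\kappa<\kappa_K$, we had $d(e^{-\ell})\ge\exp(-e^{\kappa\ell})$ along a sequence $\ell\to\infty$. Choose $L_\ell$ as above along this sequence, and apply Lemma~\ref{lm:propagation} to $\Delta_\ell:=L_\ell-g$. We again find that $e^{L_\ell}\to f$ on a domain meeting $\{\sigma>1\}$, so $f$ is Eulerian, a contradiction.
\end{proof}

The proof also says something about the Eulerian target $f=\zeta$, whose approximation by its own shifts is equivalent to the Riemann hypothesis \citep{bagchi}. Suppose that $\zeta$ has no zeros in $\Omega_{\kappa_K}$. The domain $V$ cannot contain the pole at $s=1$, so $H(1)\le\ee(\zeta)\le\kappa_K$.

\section{Vertical shifts as approximation to random phases}

Theorem~\ref{thm:main} concerns the limit $T\to\infty$. We now ask how large $T$ must be before the deterministic phases $x^\tau$ visit the approximating set about as often as random phases do. A discrepancy bound that saves a power of $\log T$ would require $T$ to be doubly exponential in $1/\eps$, because the set is so small. Instead we compare the two averages of a polynomial version of the Boltzmann weight. Let $\tau(\eps)$ be the least $\tau\ge3$ with $\|\zeta(\cdot+i\tau)-f\|_K\le\eps$.

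\begin{theorem}\label{thm:height}
Under Assumption~\ref{as:main}, the following hold:
\begin{enumerate}
\item Let $\kappa>\kappa^\star$ and $A>(\kappa+2)/(2\sigma_K-1)$. Then, for all sufficiently small $\eps$,
\begin{align*}
d_T(\eps)\ge\exp(-\eps^{-\kappa})\qquad\text{whenever }T\ge\exp(\eps^{-A}).
\end{align*}
In particular, $\tau(\eps)\le2\exp(\eps^{-A})$.
\item If the Riemann hypothesis holds and $f$ is not Eulerian, then
\begin{align*}
\limsup_{\eps\to0}\frac{\log\log\tau(\eps)}{\log(1/\eps)}\ge\frac{\kappa^\star}2.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $U$ and $g$ as in \eqref{eq:smallball}. That bound survives if $U$ is shrunk, so we may assume that there is $B$ with $(\kappa+2)/(2\sigma_U-1)<B<A$. Put
\begin{align*}
I:=\eps^{-\kappa},\qquad y:=\eps^{-B},\qquad L^y(s,x):=\sum_{n\le y}b_nx(n)n^{-s},
\end{align*}
and let $\P_T$ and $\E_T$ refer to a uniform $\tau\in[T,2T]$. We first claim that
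\begin{align}\label{eq:tails}
\P\{\|L(\cdot,X)-L^y(\cdot,X)\|>\eps\}\le e^{-5I},\qquad
\P_T\{\|\log\zeta(\cdot+i\tau)-L^y(\cdot,x^\tau)\|>\eps\}\le e^{-5I}.
\end{align}
By \eqref{eq:short}, outside a set of probability $T^{-c}$ we may replace $\log\zeta(\cdot+i\tau)$ by $L^Y(\cdot,x^\tau)$ with error $o(\eps)$. Here $Y\ge\log T\ge y$ is a fixed power of $\log T$. In both models, the higher prime powers beyond $y$ contribute $O(y^{1/2-\sigma_U})=o(\eps)$. For the primes, use \eqref{eq:moments} with $k=\lceil I\rceil$. This is allowed for $\P_T$ as well, since $I\le(\log T)^{\kappa/A}$ and $\kappa<A$. By H\"older's and Markov's inequalities, the sum over the primes beyond $y$ has norm greater than $\eps/2$ with probability at most $(Cky^{1-2\sigma_U}\eps^{-2})^k$. The quantity in parentheses tends to zero by the choice of $B$, which proves \eqref{eq:tails}.

Consider the risk $R(x):=\|L^y(\cdot,x)-g\|^2$. By \eqref{eq:smallball} and \eqref{eq:tails}, $\P\{R\le4\eps^2\}\ge\frac12e^{-I}$. The function $R$ is a linear combination of the characters $x(m)\overline{x(n)}$ with $m,n\le y$, and the absolute values of its coefficients sum to at most $M:=Cy^{2-2\sigma_U}$. Define
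\begin{align*}
\Phi:=(1-R/M)^N\in[0,1],\qquad N:=\lceil MI/(4\eps^2)\rceil\le C\eps^{-B}.
\end{align*}
For small $\eps$, we have $\Phi\ge e^{-2I}$ where $R\le4\eps^2$, and $\Phi\le e^{-6I}$ where $R>25\eps^2$. In particular, $\E\Phi(X)\ge\frac12e^{-3I}$.

In turn, $\Phi$ is a combination of characters $x(m)\overline{x(n)}$ with $m,n\le y^N$, with coefficients of total size at most $2^N$. If $m\ne n$, then $|\log(m/n)|\ge y^{-N}$, so the character has mean zero under $\P$ and mean of modulus at most $2y^N/T$ under $\P_T$. Since $B<A$,
\begin{align*}
|\E_T\Phi(x^\tau)-\E\Phi(X)|\le2(2y)^N/T\le T^{-1/2}.
\end{align*}
It follows that $\P_T\{R(x^\tau)\le25\eps^2\}\ge\frac12e^{-3I}-e^{-6I}-T^{-1/2}$. Together with \eqref{eq:tails}, this gives
\begin{align*}
\P_T\{\|\log\zeta(\cdot+i\tau)-g\|\le6\eps\}\ge e^{-4I}.
\end{align*}
Thus $d_T(C\eps)\ge\exp(-4\eps^{-\kappa})$. The conditions on $\kappa$ and $A$ are strict, so the constants can be absorbed, and item~1 follows.

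For item~2, suppose that $\tau_\ell:=\tau(e^{-\ell})\le\exp(e^{\kappa\ell/2})$ for all large integers $\ell$. If the $\tau_\ell$ had a bounded subsequence, $f$ would be a shift of $\zeta$ and hence Eulerian. So $\tau_\ell\to\infty$. Under the Riemann hypothesis, $L_\ell:=\log\zeta(\cdot+i\tau_\ell)$ is holomorphic near any given compact subset of $\Half$ for large $\ell$, and it satisfies \eqref{eq:growth} by \eqref{eq:RH}. It also satisfies \eqref{eq:close} and equals $L(\cdot,x^{\tau_\ell})$ on $\{\sigma>1\}$. These are the only properties of $L_\ell$ used in the proof of Theorem~\ref{thm:main}, so $\kappa\ge\kappa^\star$.
\end{proof}

For comparison with \citet{garunkstis}, let $K$ be the disc of radius $10^{-4}$ about $3/4$, and let $\log f$ be analytic on the concentric disc of radius $0.05$. On the boundary of the larger disc $G\le1.86$, while $G\ge8.06$ on $\partial K$. By \eqref{eq:green}, we have $\omega_K\le0.231$ and $\omega_0\ge0.284$ on the larger circle, so $H<1.63$ there. The connected set $\Omega_{1.63}$ therefore lies inside that circle, and $\kappa^\star\le1.63$. For small $\eps$, Theorem~\ref{thm:height} gives density at least $\exp(-\eps^{-1.7})$ and a shift below $\exp(\eps^{-7.5})$, in place of $\exp(-\eps^{-13})$ and $\exp\exp(10\eps^{-13})$. We have not computed how small $\eps$ must be.

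\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Miscellanea}

\subsection{Boltzmann laws on the circle}\label{app:circle}

For $F\in\mathbb C$, let $Z(F):=\int e^{\Re(xF)}\lambda(\mathrm dx)$ and $\nu_F(\mathrm dx):=Z(F)^{-1}e^{\Re(xF)}\lambda(\mathrm dx)$. The function $\log Z$ is radial and convex, its gradient is $1$-Lipschitz, and $0\le\log Z(F)\le|F|^2/2$. The mean of $\nu_F$ is $m=\alpha(|F|)\overline F/|F|$, where $\alpha(r):=\frac{\mathrm d}{\mathrm dr}\log Z(r)$. The function $\alpha$ increases from $0$ to $1$ on $[0,\infty)$. Its derivative is the variance of $\Re x$, which lies in $(0,1]$. Hence
\begin{align}\label{eq:alpha}
c\min\{r,1\}\le\alpha(r)\le\min\{r,1\}.
\end{align}
Each $m$ with $|m|\le1/2$ is the mean of a unique $\nu_F$. For this $F$ we have $|F|\le C|m|$, and so
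\begin{align}\label{eq:cost}
D(\nu_F\|\lambda)=|F||m|-\log Z(F)\le C|m|^2.
\end{align}

\subsection{Facts from analytic number theory}

We use the following standard results.
\begin{itemize}
\item \textbf{Primes.} The number of primes up to $y$ is $\operatorname{li}(y)+O(ye^{-c\sqrt{\log y}})$ \citep[Chapter~6]{mv}. The number of powers $p^j\le y$ with $j\ge2$ is $O(\sqrt y)$.

\item \textbf{Moments.} For square-summable $(a_p)$ and any integer $k\ge1$,
\begin{align}\label{eq:moments}
\E\Big|\sum_pa_pX_p\Big|^{2k}\le k!\Big(\sum_p|a_p|^2\Big)^k,
\end{align}
as one sees by expanding the power. If $a_p=0$ for $p>Y$ and $Y^k\le T/\log T$, the same bound holds, up to an absolute constant factor, for $X_p=p^{-i\tau}$ with $\tau$ uniform on $[T,2T]$ \citep[Lemma~3]{sound}.

\item \textbf{Short Dirichlet polynomials.} Let $1/2<\sigma_0<\sigma\le1$, $Y\ge2$, and $t\ge Y+3$. If $\zeta$ has no zero with real part greater than $\sigma_0$ and imaginary part within $Y+2$ of $t$, then
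\begin{align*}
\log\zeta(s)=\sum_{n\le Y}b_nn^{-s}+O\big(Y^{(\sigma_0-\sigma)/2}(\log Y)^2\log t\big),
\end{align*}
uniformly for $\sigma-\sigma_0$ bounded away from zero \citep[Lemma~1]{gs}. For fixed $\sigma_0$, the number of zeros with real part greater than $\sigma_0$ up to height $3T$ is $O(T^{1-c})$ \citep[Chapter~IX]{titchmarsh}. Consequently, for each compact $E\subset S$ there are $C_1\ge1$ and $c>0$ such that, for large $T$ and $Y=(\log T)^{C_1}$,
\begin{align}\label{eq:short}
\P_T\Big\{\|\log\zeta(\cdot+i\tau)-L^Y(\cdot,x^\tau)\|_E>1/\log T\Big\}\le T^{-c}.
\end{align}

\item \textbf{Littlewood's bound.} Under the Riemann hypothesis, as $t\to\infty$,
\begin{align}\label{eq:RH}
|\log\zeta(\sigma+it)|\le(\log t)^{2(1-\sigma)_++o(1)},
\end{align}
uniformly for $\sigma\ge\sigma_0>1/2$. See \citet[Theorem~14.2]{titchmarsh} for $\sigma\le1$ and \citet[Theorem~6.7]{mv} for $\sigma\ge1$.
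\end{itemize}

\subsection{Technical lemmas}

\begin{lemma}\label{lm:geometry}
The function $H$ extends continuously to the line $\sigma=1$, where it is positive and attains its maximum. Each $\Omega_\kappa$ is a simply connected domain containing $K$, with compact closure in $\Half$. This closure lies in $S$ if $\kappa>\kappa_K$. Every neighborhood of $K$ contains $\Omega_\kappa$ for large $\kappa$.
\end{lemma}

\begin{proof}
Both $\omega_0$ and $\omega_K$ are positive on $S\setminus K$ and vanish on $\sigma=1$. They extend across this line by reflection, with nonzero normal derivatives by Hopf's lemma. Their ratio therefore extends continuously and positively to the line. The maximum principle gives
\begin{align}\label{eq:decay}
\omega_K\le Ce^{-2\pi|t|}\sin\big(2\pi(1-\sigma)\big),\qquad\omega_0\ge2(1-\sigma)-\omega_K,
\end{align}
where for the first bound we compare with each of the positive harmonic functions $e^{\pm2\pi t}\sin(2\pi(1-\sigma))$. Thus $H\to0$ uniformly as $|t|\to\infty$. Also, $H$ vanishes on the critical line and is bounded outside any neighborhood of $K$. This proves everything except the topological claims.

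On a component of $\Omega_\kappa$ that did not meet $K$, the function $\Psi_\kappa$ would be harmonic and negative with boundary values zero, which is impossible. Since $K$ is connected, so is $\Omega_\kappa$. Finally, $\Psi_\kappa$ is harmonic off $K$ and takes its minimum value on $K$, so it is subharmonic on $S$. It is therefore negative inside every Jordan curve in $\Omega_\kappa$, and $\Omega_\kappa$ is simply connected.
\end{proof}

\begin{lemma}\label{lm:interpolation}
Fix $0<c_1<c_2$, $c_3>0$, and a bounded set $U\subset S$. For large $\ell$ and each integer $k\in[c_1\ell,c_2\ell]$, there are real polynomials $\phi_q$, indexed by the primes $e^k\le q<e^{k+1}$, such that
\begin{align*}
|\phi_q(u)|\le e^{-k+o(\ell)},\qquad\Big|e^{-us}-\sum_q\phi_q(u)q^{-s}\Big|\le e^{-c_3\ell},
\end{align*}
uniformly in $k$, $u\in[k-1,k+1]$, and $s\in U$.
\end{lemma}

\begin{proof}
Let $J:=\lceil\ell/\sqrt{\log\ell}\rceil$. For $1\le j\le J$, let $P_j$ be the set of primes $q$ with $k+\frac{j-1}J\le\log q\le k+\frac{j-1/2}J$. The prime number theorem gives $|P_j|\ge ce^k/(kJ)$. Choose $q_j\in P_j$ independently and uniformly, and let $\Lambda_1,\dots,\Lambda_J$ be the Lagrange basis polynomials for the nodes $u_j=\log q_j$. Since $|u_i-u_j|\ge|i-j|/(2J)$, for $u\in[k-1,k+1]$ we have
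\begin{align*}
|\Lambda_j(u)|\le\frac{(4J)^{J-1}}{(j-1)!\,(J-j)!}\le(8e)^J,\qquad
\Big|e^{-us}-\sum_j\Lambda_j(u)q_j^{-s}\Big|\le\frac{(2|s|)^J}{J!}.
\end{align*}
The second bound is the usual interpolation remainder, which holds for complex-valued functions by the Hermite--Genocchi formula. Now average over the nodes: put $\phi_q(u):=\E[\Lambda_j(u)\mathbf 1_{\{q_j=q\}}]$ for $q\in P_j$, and $\phi_q:=0$ for the other primes. Then $|\phi_q|\le(8e)^J/|P_j|$. Both claims follow, because $J=o(\ell)$ and $\ell^{-1}\log J!\to\infty$.
\end{proof}

The last lemma uses the familiar splitting of a random series into a bounded part and a subgaussian part, as in \citet{mo}.

\begin{lemma}\label{lm:growth}
Fix $\kappa>0$, and let $I=e^{\kappa\ell}$ with $\ell$ large. With $\P$-probability greater than $1-e^{-I}$,
\begin{align*}
|L(s,X)|\le C\ell\,I^{(1-\sigma)_+}\qquad\text{on }\Pi_\ell:=\{1/2+1/\ell\le\sigma\le\ell,\ |t|\le\ell\}.
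\end{align*}
\end{lemma}

\begin{proof}
On $\Pi_\ell$, the higher prime powers contribute $O(\ell)$. The primes $p\le I$ contribute at most $I^{(1-\sigma)_+}\sum_{n\le I}1/n\le C\ell I^{(1-\sigma)_+}$. For the remaining primes, consider the holomorphic function $W(s):=I^{s-1/2}\sum_{p>I}X_pp^{-s}$. By \eqref{eq:moments}, $\E|W(s)|^{2k}\le(Ck\ell)^k$ whenever $\sigma\ge1/2+1/(2\ell)$. The sub-mean value inequality on discs of radius $1/(2\ell)$ then gives
\begin{align*}
\E\|W\|_{\Pi_\ell}^{2k}\le C\ell^4(Ck\ell)^k.
\end{align*}
Take $k=\lceil I\rceil$. By Markov's inequality, $\|W\|_{\Pi_\ell}\le C\sqrt{\ell I}$ outside an event of probability at most $C\ell^4e^{-2I}<e^{-I}$. The primes $p>I$ then contribute at most $C\sqrt\ell\,I^{1-\sigma}$.
\end{proof}

\end{document}
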